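# Optimal Birthday Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

Birthday repetition is the usual way to turn a multi-prover game into a free game, in which the provers receive independent questions. Its weak point has been the rate of decay. For a biregular two-prover game with at most $n$ questions per prover and value $1-\varepsilon$, the best known bound for samples of sizes $k$ and $l$ is $2\exp(-\Omega(\varepsilon^6kl/n))$, and it deteriorates as the answer alphabet grows. Manurangsi and Raghavendra, who proved this bound, asked for the right dependence on $\varepsilon$ and on the alphabet.

We answer their question by comparing independent samples with disjoint bins like those of **one permutation hashing**. Independent samples make winning configurations easy to count, while disjoint bins let us cover every question without a coupon-collector loss. We join the two schemes by a polynomial and compare them in the complex plane.

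The resulting bound is $\exp(-\varepsilon kl/(111n))$, for every alphabet. The exponent is correct up to a constant factor for every game of bounded degree, for samples of up to a small constant fraction of the questions. The theorem extends to irregular games, to any number of provers, and to verifiers who tolerate some violated constraints. For parallel repetition, both a linear dependence on $\varepsilon$ and independence of the alphabet are known to fail.

## 1 Introduction

Birthday repetition [1] underlies quasi-polynomial time lower bounds for free games, dense constraint satisfaction problems and approximate Nash equilibria (see [9]). In these reductions the sample size appears in the exponent of the output size, so any loss in the repetition theorem is expensive. This paper removes the losses in the soundness gap and in the alphabet.

### 1.1 Multi-Prover Games

A game $G$ with $m\ge2$ provers consists of disjoint finite question sets $X_1,\dots,X_m$, finite answer alphabets, and a nonempty set of *edges* $E\subseteq X_1\times\dots\times X_m$. Each edge carries a constraint on the answers to its $m$ questions. The value $\mathrm{val}(G)=1-\varepsilon$ is the largest fraction of edges satisfied by an assignment of answers to questions.

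Write $n_i=|X_i|$ and $n=\max_i n_i$. Let $d$ be the largest number of edges containing one question.

Our results are stated in terms of the **deletion number** $\tau$. This is the least number of questions whose removal, along with their edges, leaves a satisfiable instance. Removing a question destroys at most $d$ edges, and it suffices to remove one endpoint of each violated edge. Hence

$$\frac{\varepsilon|E|}{d}\le\tau\le\varepsilon|E|. \tag{1}$$

### 1.2 Birthday Repetition

Fix sample sizes $1\le k_i\le n_i$. In the game $G^{k_1\times\dots\times k_m}$, prover $i$ receives a uniformly random $k_i$-subset $S_i\subseteq X_i$ and answers all its questions. The sets are independent, and each answer may depend on the whole of $S_i$. The verifier checks every edge in $S_1\times\dots\times S_m$. Let $V$ be the number of checked edges that are violated. The provers win if $V=0$. Throughout,

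$$p_i=\frac{k_i}{n_i},\qquad P=p_1p_2\cdots p_m,$$

so the expected number of checked edges is $P|E|$. The provers are classical, and by averaging we may take them to be deterministic.

### 1.3 The Cost in the Gap and the Alphabet

Consider two provers and a biregular graph $E$. Aaronson, Impagliazzo and Moshkovitz [1] showed that $\mathrm{val}(G^{k\times l})\le\mathrm{val}(G)+O(\sqrt{n/(kl)})$, and asked whether the value decays exponentially. Manurangsi and Raghavendra [9, Theorem 2] proved that it does. For alphabets of constant size,

$$\mathrm{val}(G^{k\times l})\le2\,(1-\varepsilon/2)^{\Omega(\varepsilon^5kl/n)}. \tag{2}$$

Their exponent is smaller for large alphabets and better for projection games. They left open the right dependence on $\varepsilon$ and on the alphabet, and we know of no later improvement.

The proof of (2) embeds a parallel repetition of $G$ in the birthday game. It therefore inherits the limits of the parallel repetition theorem [13], whose exponent cannot be linear in $\varepsilon$ [14] and must depend on the alphabet [3].

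### 1.4 Our Proposal: Gluing Answers Along Bins

Li, Owen and Zhang [6] replaced the independent permutations of minwise hashing by one permutation cut into bins. They observed that this can even improve accuracy, because the bins sample without replacement. The same effect is useful for games.

For example, let each of two provers have six questions, and let $k=l=2$. Permute each question set once and cut it into three bins:

$$X_1:\ [4,1\mid6,3\mid2,5],\qquad X_2:\ [2,6\mid5,1\mid3,4].$$

Each of the nine pairs of bins is distributed as a question pair of $G^{2\times2}$. If the provers win with probability above $8/9$, then for some choice of permutations they win all nine pairs. The bins cover every question, so these answers glue into an assignment satisfying all of $G$. In general, when $k_i$ divides $n_i$ for all $i$, an unsatisfiable game has birthday value at most $1-P$, whatever its alphabet.

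This union bound says nothing about small winning probabilities. Independent samples have the opposite problem. Convexity shows that all their combinations win with a probability we can bound from below, but $O(1/p_i)$ of them typically miss a constant fraction of $X_i$. Lowering that fraction to $\varepsilon$ costs factors of $\log(1/\varepsilon)$. By interpolating between the two schemes, we obtain the benefits of both.

**Theorem 1.** *For every game $G$, all sample sizes, every strategy and every $v\ge0$,*

$$\Pr(V\le v)\le\exp\left(-\frac{4}{21^m}\,\bigl(P\tau-9^mv\bigr)\right).$$

*In particular,*

$$\mathrm{val}(G^{k_1\times\dots\times k_m})\le\exp\left(-\frac{4P\tau}{21^m}\right)\le\exp\left(-\frac{4\,\varepsilon P|E|}{21^m\,d}\right). \tag{3}$$

*For two provers and a biregular graph,*

$$\mathrm{val}(G^{k\times l})\le\exp\left(-\frac{\varepsilon kl}{111\,n}\right). \tag{4}$$

**Proof:** See Appendix G. $\Box$

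### 1.5 Summary of the Improvements

- The exponent is linear in $\varepsilon$, whereas (2) has $\varepsilon^6$.
- The alphabet does not appear, and no projection property is assumed.
- There is no leading factor of 2, so the bound is nontrivial for all sample sizes.
- For bounded $d$ and $m$, the exponent in (3) has the right order for each individual game (Sec. 5).
- One proof handles any number of provers and gives a threshold version. It uses no parallel repetition theorem.

### 1.6 Related Work

The closest result is (2). From [6] we take the fixed-length bins of the example in Sec. 1.4, and the disjoint sets of Sec. 3.1 correspond to its variable-length bins. We do not need the minimum within each bin.

Counting complete bipartite subgraphs by convexity goes back to Kővári, Sós and Turán [5]. Such counts give alphabet-independent parallel repetition bounds for free games, at a rate depending on the number of questions [12]. Manurangsi [8] used them to analyze a birthday-type reduction to Densest $k$-Subgraph. Our treatment of independent samples follows these works.

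The analytic tools are also classical. Lemma 3 uses the biased Fourier expansion [11]. Lemma 4 is a simple case of the cross theorem of Bernstein and Siciak [15]. Bounding the multiplicity of a zero through the maximum principle is familiar from work on polynomials with restricted coefficients [2]. The new step is to apply these tools to a polynomial joining sampling with and without replacement, whose order of vanishing counts uncovered questions.

For more than two provers, exponential decay under *parallel* repetition was obtained only recently, at a rate depending on the game (see [16]). Free games with entangled provers are studied in [10] and are not treated here.

## 2 Applications to Gap Reductions

### 2.1 Free Games of Small Value

Let $G$ be a biregular two-prover game. By (4), the birthday value is at most $\delta$ once

$$k=l\ge\sqrt{111\,n\ln(1/\delta)/\varepsilon},$$

provided the question sets are that large. Satisfiable games remain satisfiable. The bound (2) needs samples of order $\varepsilon^{-3}\sqrt{n\ln(2/\delta)}$, even for constant alphabets. The saving of $\varepsilon^{-5/2}$ is in the exponent of the size of the reduction.

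### 2.2 From Cliques to Free Games

Theorem 1 also applies when the alphabet is far larger than the number of questions. Given a graph on $D$ vertices and an integer $n\ge169$, let $X_1$ and $X_2$ be copies of $\{1,\dots,n\}$, with $E=X_1\times X_2$. The answers are vertices of the graph. They must be equal on equal questions and adjacent on distinct questions.

If the graph has an $n$-clique, the game is satisfiable. If it has no clique of size above $n/2$, then $\tau\ge n/2$, because the answers to the indices that survive on both sides form a clique. With $k=\lceil13\sqrt n\rceil$, (3) then gives $\mathrm{val}(G^{k\times k})\le e^{-169/222}<1/2$. The repeated game has at most $2^n$ questions per prover and $D^{O(\sqrt n)}$ answers.

So if this clique problem has no algorithm running in time $f(n)D^{O(\sqrt n)}$, then distinguishing value $1$ from value at most $1/2$ is not fixed-parameter tractable in the number of questions. This conclusion is the Parameterized Inapproximability Hypothesis. It was derived in [7] from the stronger assumption with $n/\log n$ in place of $\sqrt n$, and is now also known under the Exponential Time Hypothesis [4].

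## 3 Theoretical Analysis of Two Bins

We first treat very large samples, which we describe by the questions they omit. Put $\eta=1/10$. Call a subset *$\eta$-random* if it contains each element independently with probability $\eta$. Let

$$H:2^{X_1}\times\dots\times2^{X_m}\to\{0,1\}$$

have mean $\mu>0$ on independent $\eta$-random sets.

A *configuration* consists of two sets $A_i^0,A_i^1\subseteq X_i$ for each $i$. It is *good* if $H(A_1^{b_1},\dots,A_m^{b_m})=1$ for all $b\in\{0,1\}^m$. Its number of **jointly omitted questions** is

$$N_{miss}=\sum_{i=1}^m|A_i^0\cap A_i^1|.$$

Good configurations exist, since we may take $A_i^0=A_i^1$. Let $N_*$ be the least value of $N_{miss}$ over good configurations. We will bound $N_*$ in terms of $\mu$ and $m$ alone.

### 3.1 From Independent Samples to Disjoint Bins

For independent samples we use a standard inequality.

**Lemma 1.** *Let $h\ge0$ be a function on a product of $m$ finite probability spaces. Draw $s_i\ge1$ samples $\omega_{i,1},\dots,\omega_{i,s_i}$ from the $i$-th space, all independently. Then*

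$$\mathbf E\prod_{j_1\le s_1,\dots,j_m\le s_m}h(\omega_{1,j_1},\dots,\omega_{m,j_m})\ \ge\ (\mathbf Eh)^{s_1\cdots s_m}.$$

**Proof:** See Appendix A. $\Box$

For $z\in\mathbb C$ and subsets $A,A'$ of a set $X$, define

$$w_z(A,A')=z^{|A\cap A'|}\,(\eta-z)^{|A\triangle A'|}\,(1-2\eta+z)^{|X\setminus(A\cup A')|}.$$

For real $z\in[0,\eta]$, this is a probability distribution on pairs of $\eta$-random sets. Two values of $z$ matter:

- At $z=\eta^2$, the sets are independent.
- At $z=0$, they are two of the ten bins obtained by sending each element to a uniformly random bin. This is the variable-length one permutation scheme of [6, Sec. 7].

Define the polynomial

$$F(z_1,\dots,z_m)=\sum_{\text{good configurations}}\ \prod_{i=1}^m w_{z_i}(A_i^0,A_i^1).$$

**Lemma 2.** *We have $F(\eta^2,\dots,\eta^2)\ge\mu^{2^m}$, and $F(z,\dots,z)$ is divisible by $z^{N_*}$.*

**Proof:** See Appendix A. $\Box$

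Thus $F$ is bounded below at the independent scheme, and vanishes to order at least $N_*$ at the one permutation scheme. These two facts limit $N_*$ once we know that $F$ is bounded on a complex region around both points.

### 3.2 Bounds for Complex Parameters

Substitute

$$z(u)=\eta^2(1-\cos u),\qquad g(u_1,\dots,u_m)=F\bigl(z(u_1),\dots,z(u_m)\bigr).$$

Disjoint bins correspond to $u=0$, and independent samples to $u=\pi/2$. Let $a=2.887\ldots$ be the positive solution of $\cosh a=9$.

**Lemma 3.** *If $|\mathrm{Im}\,u_i|\le a$ for one index $i$ and all other arguments are real, then $|g(u_1,\dots,u_m)|\le1$.*

**Proof:** See Appendix B. $\Box$

We need all arguments to be complex at once. This costs only a factor of $m$ in the width of the strip.

**Lemma 4.** *If $|\mathrm{Im}\,u|\le a/m$, then $|g(u,\dots,u)|\le1$.*

**Proof:** See Appendix C. $\Box$

### 3.3 The Number of Jointly Omitted Questions

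**Lemma 5.**

$$N_*\le\frac{4.71^m}{4}\,\ln\frac1\mu.$$

**Proof:** See Appendix D. $\Box$

For comparison, a configuration of independent sets has $\mathbf E N_{miss}=\sum_in_i/100$. The bound in Lemma 5 does not grow with the $n_i$.

## 4 A Strategy for Dealing with Small Samples

In the birthday game, $k_i$ is usually much smaller than $n_i$. We bundle $O(1/p_i)$ small samples into one large sample, whose omitted questions lie inside an $\eta$-random set.

**Lemma 6.** *Let $S_1,\dots,S_s$ be independent uniform $k$-subsets of a set $X$, where $s=\lceil3.31\,|X|/k\rceil$. They can be coupled with an $\eta$-random set $A\subseteq X$ so that, with probability one,*

$$X\setminus(S_1\cup\dots\cup S_s)\subseteq A.$$

**Proof:** See Appendix E. $\Box$

Taking two bundles for each prover and applying Lemma 5 gives a purely combinatorial statement.

**Theorem 2.** *Let $W\subseteq\binom{X_1}{k_1}\times\dots\times\binom{X_m}{k_m}$ have density $\delta>0$. Then there are nonempty families $\mathcal F_i\subseteq\binom{X_i}{k_i}$ with $|\mathcal F_i|\le9/p_i$ such that $\mathcal F_1\times\dots\times\mathcal F_m\subseteq W$ and*

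$$\sum_{i=1}^m\Bigl|X_i\setminus\bigcup_{S\in\mathcal F_i}S\Bigr|\ \le\ \frac{21^m}{4P}\,\ln\frac1\delta. \tag{5}$$

**Proof:** See Appendix F. $\Box$

Each family has at most nine times as many sets as a partition into bins would have. When $W$ is the set of inputs on which the provers win, their answers on these families can be glued as in Sec. 1.4. This is how Theorem 1 follows.

## 5 Results on Games of Bounded Degree

### 5.1 Arbitrary Provers vs. a Fixed Assignment

The provers can always answer according to one optimal assignment for $G$.

**Lemma 7.** *If $dk_1\le n_m/2$ and $k_m\le n_m/4$, then*

$$\mathrm{val}(G^{k_1\times\dots\times k_m})\ge\exp(-4\varepsilon P|E|).$$

**Proof:** See Appendix H. $\Box$

Let $r=P|E|$ be the expected number of checked edges. In the range of Lemma 7, every game satisfies

$$\frac{4}{21^md}\,\varepsilon r\ \le\ -\ln\mathrm{val}(G^{k_1\times\dots\times k_m})\ \le\ 4\,\varepsilon r.$$

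For bounded $d$ and $m$, the exponent is therefore $\Theta(\varepsilon r)$. Letting the answers depend on the whole sample changes it by at most a constant factor.

### 5.2 Birthday Repetition vs. Parallel Repetition

Let $G$ be a disjoint union of many copies of the odd cycle game of length $L$. Each copy is unsatisfiable and has $O(L)$ edges, so $\tau=\Omega(|E|/L)$. By Theorem 1, birthday repetition with $r$ expected checks has value $\exp(-\Omega(r/L))$.

Raz [14] showed that $r$ parallel repetitions of the odd cycle game have value $1-O(\sqrt r/L)$. The same holds for $G$, since the provers can ignore which copy they are in. For $r$ of order $L^{3/2}$, the birthday value tends to $0$ while the parallel value tends to $1$.

## 6 Results on Games of Large Degree

On the complete graph the verifier checks $kl$ edges, so one might expect an exponent much larger than the $\varepsilon kl/n$ of (4). Without a restriction on the alphabet, little can be gained.

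**Lemma 8.** *Let $k\ge2$ and let $n/k$ be an integer that is at least 10. There is a two-prover game with $n_1=n_2=n$ and $E=X_1\times X_2$ such that*

$$\mathrm{val}(G)\le\frac12,\qquad\mathrm{val}(G^{k\times k})\ge\frac1{32}\exp\left(-\frac{4k^2}{n}\ln\frac{en}{k}\right).$$

**Proof:** See Appendix I. $\Box$

**Remark:** For $k\ge\sqrt n$, this shows that (4) is tight on complete graphs up to a factor of $O(\log(n/k))$ in the exponent. We do not determine whether that factor is needed. Nor do we claim that (4) is tight when the degree is large and the alphabet is small.

## 7 Conclusion

Birthday repetition decreases the value of a game at a rate that is linear in the gap and independent of the alphabet. For games of bounded degree, this rate is optimal up to a constant factor. The proof counts winning configurations under independent sampling and measures their coverage by the order of a zero at the one permutation scheme. We have not optimized the constants.

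## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014. arXiv:1401.6848.

[2] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 1999.

[3] U. Feige and O. Verbitsky. Error reduction by parallel repetition: a negative result. *Combinatorica*, 2002.

[4] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu. Parameterized Inapproximability Hypothesis under Exponential Time Hypothesis. In *STOC*, 2024.

[5] T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.

[6] P. Li, A. Owen and C.-H. Zhang. One permutation hashing for efficient search and learning. arXiv:1208.1259, 2012.

[7] B. Lin, X. Ren, Y. Sun and X. Wang. On lower bounds of approximating parameterized $k$-Clique. In *ICALP*, 2022.

[8] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating Densest $k$-Subgraph. In *STOC*, 2017.

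[9] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017. arXiv:1607.02986.

[10] A. Natarajan and T. Zhang. Quantum free games. In *STOC*, 2023. arXiv:2302.04322.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] D. Peleg. On the maximum density of 0–1 matrices with no forbidden rectangles. *Discrete Math.*, 1995.

[13] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[14] R. Raz. A counterexample to strong parallel repetition. *SIAM J. Comput.*, 2011.

[15] J. Siciak. Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Ann. Polon. Math.*, 1969.

[16] Exponential parallel repetition for all multiplayer games: an exposition. arXiv:2612.19512, 2026.

## A Proofs of Lemmas 1 and 2

Let $Z(s_1,\dots,s_m)$ be the left side of Lemma 1. Fix $i$ and condition on the samples from all other spaces. The product then splits into $s_i$ independent, identically distributed factors, one for each $\omega_{i,j}$. Let $Y\ge0$ be their common conditional mean. By Jensen's inequality,

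$$Z(\dots,s_i,\dots)=\mathbf E\,Y^{s_i}\ge(\mathbf EY)^{s_i}=Z(\dots,1,\dots)^{s_i}.$$

Apply this for each $i$ in turn. Since $Z(1,\dots,1)=\mathbf Eh$, Lemma 1 follows.

For Lemma 2, note that $F(\eta^2,\dots,\eta^2)$ is the probability that $2m$ independent $\eta$-random sets form a good configuration. By Lemma 1 with all $s_i=2$, this is at least $\mu^{2^m}$. The term of $F(z,\dots,z)$ belonging to a good configuration contains the factor $z^{N_{miss}}$, and $N_{miss}\ge N_*$. This gives the divisibility.

## B Proof of Lemma 3

By symmetry, take $i=1$. For $j\ge2$, the number $u_j$ is real, so $z(u_j)\in[0,2\eta^2]\subseteq[0,\eta]$ and $w_{z(u_j)}$ is a probability distribution. Hence $g$ is an average, over the pairs $(A_j^0,A_j^1)$ with $j\ge2$, of sums

$$T=\sum_{A,A'\subseteq X_1}w_z(A,A')\,h(A)\,h(A').$$

Here $z=z(u_1)$ and

$$h(A)=\prod_{b_2,\dots,b_m\in\{0,1\}}H(A,A_2^{b_2},\dots,A_m^{b_m})\in\{0,1\}.$$

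It suffices to show that $|T|\le1$.

For $\xi\in\{0,1\}$, put $\nu(\xi)=\eta^\xi(1-\eta)^{1-\xi}$ and $\chi(\xi)=(\xi-\eta)/\sqrt{\eta(1-\eta)}$. Also put

$$\rho=\frac{z-\eta^2}{\eta(1-\eta)}=-\frac{\cos u_1}{9}.$$

Since $|\cos u_1|\le\cosh(\mathrm{Im}\,u_1)\le9$, we have $|\rho|\le1$. Direct substitution gives

$$\nu(\xi)\nu(\xi')\bigl(1+\rho\,\chi(\xi)\chi(\xi')\bigr)=\begin{cases}z&\text{if }\xi=\xi'=1,\\ \eta-z&\text{if }\xi\ne\xi',\\ 1-2\eta+z&\text{if }\xi=\xi'=0.\end{cases}$$

So $w_z(A,A')$ is the product of these expressions over $x\in X_1$, with $\xi=1_A(x)$ and $\xi'=1_{A'}(x)$. Expanding the product yields

$$T=\sum_{J\subseteq X_1}\rho^{|J|}\,\hat h(J)^2,\qquad\hat h(J)=\mathbf E\Bigl[h(A)\prod_{x\in J}\chi(1_A(x))\Bigr],$$

where $A$ is $\eta$-random. The coefficients $\hat h(J)$ are real, and the functions $\prod_{x\in J}\chi(1_A(x))$ form an orthonormal basis. Therefore $|T|\le\sum_J\hat h(J)^2=\mathbf Eh^2\le1$.

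## C Proof of Lemma 4

We use the maximum principle for a strip (Phragmén–Lindelöf). It states that if a function is bounded and continuous on a closed strip, analytic inside, and of modulus at most 1 on both boundary lines, then its modulus is at most 1 throughout.

Define

$$K=\{y\in\mathbb R^m:\ |g(x+\mathrm iy)|\le1\text{ for all }x\in\mathbb R^m\}.$$

We show that $K$ is convex. Take $y,y'\in K$ and $x\in\mathbb R^m$, and consider

$$\varphi(\lambda)=g\bigl(x+\mathrm iy+\lambda(y'-y)\bigr),\qquad0\le\mathrm{Im}\,\lambda\le1.$$

The argument of $g$ has imaginary part $y+(\mathrm{Im}\,\lambda)(y'-y)$, which is bounded. Since $g$ is a trigonometric polynomial, $\varphi$ is analytic and bounded on the strip. On the two boundary lines the imaginary part equals $y$ or $y'$, so $|\varphi|\le1$ there. The maximum principle gives $|\varphi(\mathrm i\theta)|\le1$ for $0\le\theta\le1$. As $x$ was arbitrary, $(1-\theta)y+\theta y'\in K$.

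Now let $|t|\le a/m$, and let $e_1,\dots,e_m$ be the standard basis. By Lemma 3, each vector $mt\,e_i$ lies in $K$. Their average $(t,\dots,t)$ therefore lies in $K$, which proves the lemma.

## D Proof of Lemma 5

Let $\alpha=a/m$ and $f(u)=g(u,\dots,u)$. By Lemma 4, $|f|\le1$ on the strip $|\mathrm{Im}\,u|\le\alpha$. The function $z(u)$ has a double zero at $0$, and $z(\pi/2)=\eta^2$. By Lemma 2, $f$ has a zero of order at least $2N_*$ at $0$, and $f(\pi/2)\ge\mu^{2^m}$.

Let $B(u)=\tanh(\pi u/(4\alpha))$. For real $x$ and $y$,

$$|\tanh(x+\mathrm iy)|^2=\frac{\cosh2x-\cos2y}{\cosh2x+\cos2y}.$$

Applying this with $|y|\le\pi/4$ shows that, on the closed strip:

- $B$ has no pole, and its only zero is a simple zero at $0$;
- $|B|=1$ on both boundary lines;
- $|B|\to1$ uniformly as $|\mathrm{Re}\,u|\to\infty$.

Thus $f/B^{2N_*}$ extends to a bounded analytic function on the strip, with modulus at most 1 on the boundary. The maximum principle at $u=\pi/2$ gives

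$$\mu^{2^m}\le\left(\tanh\frac{\pi^2m}{8a}\right)^{2N_*}.$$

For $t>0$ we have $\tanh t=\frac{1-e^{-2t}}{1+e^{-2t}}\le\exp(-2e^{-2t})$. Taking logarithms,

$$4N_*\,e^{-\pi^2m/(4a)}\le2^m\ln(1/\mu).$$

Finally, $a=\ln(9+\sqrt{80})>2.887$. So $\pi^2/(4a)<0.855$ and $2e^{\pi^2/(4a)}<4.71$, as required.

## E Proof of Lemma 6

Write $X=\{1,\dots,q\}$. Generate each $S_j$ by making $k$ uniform draws with replacement and then adding uniformly random new elements until the set has size $k$. By symmetry, $S_j$ is a uniform $k$-subset.

Let $U$ be the set of elements missed by all $M=sk\ge3.31q$ draws. Then $X\setminus\bigcup_jS_j\subseteq U$, so it suffices to couple $U$ inside $A$. We claim that, for every $x$,

$$\Pr\bigl(x\in U\ \big|\ U\cap\{1,\dots,x-1\}\bigr)\le\eta. \tag{6}$$

To see this, condition on finer information: for each $y<x$, the index $t_y$ of the first draw equal to $y$, with $t_y=\infty$ if there is none. This conditioning restricts each draw separately. Draw $t_y$ must equal $y$, and any other draw $t$ must avoid $\{y<x:t_y>t\}$.

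The draws therefore remain independent, and at least $M-q$ of them are uniform on subsets of $X$ that contain $x$. The conditional probability of missing $x$ is at most

$$(1-1/q)^{M-q}\le e^{-2.31}<1/10.$$

Averaging proves (6).

Now take independent uniform variables $\theta_1,\dots,\theta_q\in[0,1]$. For $x=1,\dots,q$ in order, put $x$ in $U$ if $\theta_x$ is below the conditional probability in (6), and put $x$ in $A$ if $\theta_x<\eta$. Both sets have the required laws, and $U\subseteq A$. Finally, sample $(S_1,\dots,S_s)$ from its conditional law given $U$.

## F Proof of Theorem 2

Let $s_i=\lceil3.31/p_i\rceil\le4.31/p_i$. For each $i$ and each $A\subseteq X_i$, independently draw a *bundle* $\sigma_i(A)$. This is a tuple of $s_i$ sets of size $k_i$, drawn from the coupling of Lemma 6 conditioned on $A$. The sets in $\sigma_i(A)$ cover $X_i\setminus A$.

Define $H(A_1,\dots,A_m)=1$ if every choice of one set from each bundle $\sigma_i(A_i)$ gives a tuple in $W$. Otherwise set it to $0$.

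Suppose the $A_i$ are independent $\eta$-random sets, independent also of the maps $\sigma_i$. Then the sets in $\sigma_1(A_1),\dots,\sigma_m(A_m)$ are all independent and uniform. Lemma 1, applied to the indicator of $W$, gives $\mathbf EH\ge\delta^{s_1\cdots s_m}$. We can therefore fix the maps $\sigma_i$ so that $H$ has mean

$$\mu\ge\delta^{s_1\cdots s_m}.$$

By Lemma 5, there is a good configuration with

$$N_{miss}\le\frac{4.71^m}{4}\,s_1\cdots s_m\ln\frac1\delta\le\frac{(4.71\times4.31)^m}{4P}\ln\frac1\delta\le\frac{21^m}{4P}\ln\frac1\delta.$$

Let $\mathcal F_i$ consist of the sets in $\sigma_i(A_i^0)$ and $\sigma_i(A_i^1)$. Then $|\mathcal F_i|\le2s_i\le9/p_i$.

Every tuple in $\mathcal F_1\times\dots\times\mathcal F_m$ is drawn from the bundles $\sigma_i(A_i^{b_i})$ for some $b\in\{0,1\}^m$. It lies in $W$ because the configuration is good. An element of $X_i$ that is not covered by $\mathcal F_i$ belongs to $A_i^0\cap A_i^1$. So the left side of (5) is at most $N_{miss}$.

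## G Proof of Theorem 1

Fix a deterministic strategy. Let $W$ be the set of inputs on which $V\le v$, and let $\delta$ be its density. We may assume $\delta>0$. Take the families $\mathcal F_i$ from Theorem 2.

For each covered question $x\in X_i$, choose a set $S(x)\in\mathcal F_i$ containing it. Assign to $x$ the answer that prover $i$ gives to $x$ on input $S(x)$.

Suppose an edge $(x_1,\dots,x_m)$ has all its endpoints covered and is violated by this assignment. Then it is checked and violated on the input $(S(x_1),\dots,S(x_m))$. This input lies in $\mathcal F_1\times\dots\times\mathcal F_m\subseteq W$. There are at most $9^m/P$ such inputs, and each has at most $v$ violated edges. So there are at most $9^mv/P$ edges of this kind.

Delete the uncovered questions and one endpoint of each such edge. The assignment satisfies all remaining edges, and hence

$$\tau\le\frac{21^m}{4P}\ln\frac1\delta+\frac{9^mv}{P}.$$

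Rearranging gives the first claim. Setting $v=0$ and using (1) gives (3).

For a biregular graph, $d=|E|/\min(n_1,n_2)$. Thus $\tau\ge\varepsilon\min(n_1,n_2)$ and $P\tau\ge\varepsilon kl/n$. Since $21^2/4<111$, (4) follows.

## H Proof of Lemma 7

Let the provers follow an optimal assignment, which violates $\varepsilon|E|$ edges. Given $S_1,\dots,S_{m-1}$, let $Q\subseteq X_m$ be the set of last endpoints of violated edges whose other endpoints have all been sampled. Then

$$|Q|\le dk_1\le n_m/2,\qquad\mathbf E|Q|\le\varepsilon|E|\,p_1\cdots p_{m-1}.$$

The provers win exactly when $S_m$ avoids $Q$. Since $2p_m\le1/2$, this has conditional probability

$$\prod_{j=0}^{|Q|-1}\left(1-\frac{k_m}{n_m-j}\right)\ge(1-2p_m)^{|Q|}\ge e^{-4p_m|Q|}.$$

By Jensen's inequality, the winning probability is at least $e^{-4p_m\mathbf E|Q|}\ge e^{-4\varepsilon P|E|}$.

## I Proof of Lemma 8

Put $s=n/k$, and let $\mathcal S$ be the family of $k$-subsets of $\{1,\dots,n\}$. Then $s^k\le|\mathcal S|\le(es)^k$. Form $R\subseteq\mathcal S\times\mathcal S$ by including each pair independently with probability

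$$\theta=\tfrac1{16}(es)^{-4k/s}.$$

View $R$ as a 0/1 matrix. The probability that some $s\times s$ submatrix has more than $s^2/2$ ones is at most

$$(es)^{2ks}\,2^{s^2}\,\theta^{s^2/2}=2^{-s^2}.$$

Since $es\le s^2$, $s\ge10$ and $k\ge2$, we also have $\mathbf E|R|\ge s^{2k-8k/s}/16\ge10^{2.4}/16>15$. By Chebyshev's inequality, $|R|$ is below half its mean with probability less than $4/15$. We may therefore fix an $R$ with density at least $\theta/2$ and with no such submatrix.

In the game $G$, the answers to the questions $(x,y)$ are sets $S,T\in\mathcal S$. They are accepted if $x\in S$, $y\in T$ and $(S,T)\in R$.

In $G^{k\times k}$, let each prover answer every question with the whole set that prover received. They win with probability equal to the density of $R$. This is at least $\theta/2$, which is the stated lower bound.

It remains to show that $\mathrm{val}(G)\le1/2$. Suppose an assignment satisfies more than half of the edges. We may assume that each answer contains its question, since any other answer is always rejected. Then each set is the answer to at most $k$ questions on each side.

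On each side, order the questions so that equal answers are consecutive, and divide them into $k$ bins according to position modulo $k$. Each bin holds $s$ questions with distinct answers. By averaging, some pair of bins has more than half of its $s^2$ edges satisfied. The answers in these two bins index an $s\times s$ submatrix with more than $s^2/2$ ones, contrary to the choice of $R$.
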